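# Doubling and Eliminating Votes in Majority Voting: An Analysis of the Number of Votes Needed to Approach the Optimal Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*—A majority vote can be adjusted by eliminating some votes and doubling others. We determine how close these operations can bring it to the best weighted vote when $n$ independent classifiers, with known recognition rates of at least $1/2$, share at most $N$ votes. For large $n$ and $n\le N\le n^{n/4}$, the worst-case loss in recognition rate obeys two different laws. Up to $N=n^{3/2}$ it has order $(n/N)^2$, and for $n\ll N\ll n^{3/2}$ it is asymptotic to $3(n/N)^2/(64\sqrt{2\pi e})$. For $N=Mn^{3/2}$ with $M$ large, it is $n^{-1}M^{-1-\Theta(1/\log\log M)}$. The second law rests on a structure theorem for weights that often produce near ties. The same theorem shows that every threshold function on $\{-1,1\}^n$ agrees, on all but a fraction $\varepsilon$ of the inputs, with one whose integer weights have Euclidean norm at most $\sqrt n\,(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$. This dependence on $\varepsilon$ is optimal up to the constant in the exponent.**

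***Index Terms*—Classifier combination, integer weights, majority vote problem, odds ratio, threshold functions.**

## I. Introduction

Majority vote often performs about as well as more elaborate ways of combining classifiers (also called *experts*), although it ignores the differences between them. In their analysis of the method, Lam and Suen [14] considered two ways to use these differences without leaving the framework of voting: a weak expert can be eliminated, or the vote of a strong expert can be doubled. They compared one elimination with one doubling by means of odds ratios.

When these operations are repeated, each expert ends up with a whole number of votes. For independent experts, the best possible weights are the logarithms of the odds ratios [17]. We ask how many votes are needed before the majority performs nearly as well as this optimal rule.

Earlier work approaches the question from two sides. The error of the optimal rule is estimated in [3] and [13], and the selection of unweighted committees is studied in [2] and [4]. In threshold logic, it is known that reproducing a weighted vote exactly takes integer weights of size $n^{n/2}2^{\pm O(n)}$ in the worst case [1], [12], [15]. Servedio [19] showed that much smaller weights suffice if a fraction $\varepsilon$ of the decisions may change. His dependence on $\varepsilon$ was improved in [8] and then by De, Diakonikolas, Feldman, and Servedio [7], whose bound $\sqrt n(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$ on the Euclidean norm is the best known to us. The corresponding lower bound has $\log\log(1/\varepsilon)$ in the exponent.

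This work determines the worst-case loss in recognition rate as a function of the number $N$ of votes. Rounding the optimal weights causes a relative error of order $n/N$, and since they are optimal, one may expect a loss of order $(n/N)^2$. We prove this, with the sharp constant, for budgets between $n$ and $n^{3/2}$. Beyond $n^{3/2}$ the expectation is false, and we find the slower law that replaces it. Its proof also closes the gap between the two exponents mentioned above.

## II. The Vote Allocation Problem

Suppose there are $n$ experts and any number of classes. An *allocation* is a vector $m$ of nonnegative integers, and expert $i$ casts $m_i$ identical votes. A class is accepted if it receives more than half of all the votes. If no class does, the sample is rejected.

As observed in [14], the correctness of the consensus depends only on which experts are correct. Let $X_i=1$ if expert $i$ is correct, and $X_i=-1$ if it is wrong or rejects. We make the following assumptions.

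A1: The variables $X_i$ are independent.

A2: The probabilities $p_i=P(X_i=1)$ are known, and $1/2\le p_i<1$.

The recognition rate is $P_C(m)=P(m\cdot X>0)$. Write $\|\cdot\|$ for the Euclidean norm, and put

$$a_i=\frac12\ln\frac{p_i}{1-p_i},\qquad \sigma=\|a\|,\qquad Z=\prod_i\cosh a_i .$$

Then

$$P(X=x)=2^{-n}e^{a\cdot x}/Z. \tag{2.1}$$

A weighted vote is correct for at most one of the patterns $x$ and $-x$. Hence the weights $a$, slightly perturbed to break ties, are optimal among all real weights [17]. We denote their recognition rate by $P^*$. For two equiprobable classes with symmetric errors and no rejections, this is the Bayes rate.

The *loss* of an allocation is $P^*-P_C(m)$, and the quantity to be studied is

$$\Delta(n,N)=\sup_{p_1,\dots,p_n}\ \min_{\|m\|_1\le N}\ [P^*-P_C(m)] .$$

*Example 2.1:* Take the rates $0.72, 0.75, 0.8, 0.85, 0.9$ used in [14]. The optimal rule departs from the majority only when the two best experts oppose the other three. Doubling these two votes reproduces it, so seven votes give zero loss.

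Throughout the paper,

$$K=N/n,\qquad M=N/n^{3/2}.$$

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

*Theorem 1:* Assume A1 and A2. For all sufficiently large $n$ and all $N$ with $n\le N\le n^{n/4}$, the following hold.

1) If $M\le16$, then $c/K^2\le\Delta(n,N)\le C/K^2$.

2) If $K\to\infty$ and $M\to0$, then
$$K^2\Delta(n,N)\to c_*:=\frac{3}{64\sqrt{2\pi e}}\doteq0.01134 .$$

3) If $M\ge16$, then
$$\frac cn\,M^{-1-C/\ln\ln M}\le\Delta(n,N)\le\frac Cn\,M^{-1-c/\ln\ln M}.$$

Parts 1) and 2) are proved in Sections III and IV, and part 3) in Section V.

## III. General Results on the Loss

From now on $x$ is uniform on $\{-1,1\}^n$, and $\Pr$ and $E$ refer to this distribution. For real vectors $a$ and $w$, define

$$D(a,w)=E\big[\,|a\cdot x|\;;\;(a\cdot x)(w\cdot x)\le0\,\big].$$

We call the event after the semicolon a *disagreement*. It implies $|a\cdot x|\le|(hw-a)\cdot x|$ for every $h>0$.

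The function $\ln\cosh\sqrt y$ is concave, vanishes at $0$, and is at most $y/2$. Therefore

$$\cosh\sigma\le Z\le e^{\sigma^2/2}. \tag{3.1}$$

In particular, $\sigma/Z\le1$.

*Lemma 1:*

a) Every allocation $m$ has loss at least $D(a,m)/Z$.

b) Suppose $Z\le K^3$. Let $m\in\mathbb Z^n$ satisfy $\|m\|_1\le N-1$ and $\|hm-a\|\le\sigma K^{-1/3}$ for some $h>0$. Then some allocation of at most $N$ votes has loss at most
$$(1+o(1))D(a,m)/Z+O(K^{-3}),$$
uniformly as $K\to\infty$.

c) Restricting the supremum in $\Delta(n,N)$ to $Z\le K^3$ changes it by at most $K^{-3}$.

*Proof:* Write $S=a\cdot x$. If $S>0$ and $m\cdot x\le0$, then by (2.1) the pair $\{x,-x\}$ contributes at least $2^{1-n}(\sinh S)/Z$ to the loss. No pair contributes a negative amount. This proves a).

For b), add one to $m_1$ if $\sum m_i$ is even. As in [14], this removes all ties and changes no other decision. The loss of the resulting vector is at most $E[\sinh|S|;\ S(m\cdot x)\le0]/Z$. Replacing negative entries by their absolute values cannot increase the loss, by A1 and A2.

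The patterns with $|S|\le K^{-1/12}$ contribute at most $(1+o(1))D(a,m)/Z$. By Hoeffding's inequality, the other disagreements have probability at most $2\exp(-\sqrt K/(2\sigma^2))$, where $\sigma\le\ln(2K^3)$ by (3.1). Since $E\sinh^2S\le\prod\cosh2a_i\le Z^4$, the Cauchy–Schwarz inequality bounds their contribution by $O(K^{-3})$.

For c), note that $1-P^*=Ee^{-|S|}/(2Z)\le1/Z$. If $Z>K^3$, scale $a$ down until $Z=K^3$. The weakened experts have $P^*\ge1-K^{-3}$, and each allocation performs at least as well with the original experts. ∎

To estimate the frequency of near ties, let

$$F_a(t)=\sum_i\sin^2(ta_i),\qquad I(a)=\int_{-1}^1e^{-F_a(t)/5}\,dt,\qquad \kappa(a)=\sum_i\min(a_i^2,1).$$

We use Esseen's inequality [9]: every real random variable $Y$ satisfies $\sup_yP(|Y-y|\le1)\le C\int_{-1}^1|Ee^{itY}|\,dt$.

*Lemma 2:* For real vectors $a\ne0$ and $u$ with $\|u\|\le1$, and for $s\ge1$ and $\tau\ge0$,

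$$\Pr(|a\cdot x|\le s,\ |u\cdot x|\ge\tau)\le Cse^{-\tau}I(a), \tag{3.2}$$

$$I(a)\le\int_{-1}^1e^{-F_a(t)/10}\,dt\le C/\sqrt{\kappa(a)}, \tag{3.3}$$

$$D(a,a+u)\le CI(a). \tag{3.4}$$

*Proof:* Reweight $x$ by the density $e^{u\cdot x}/\prod\cosh u_i$, whose denominator is at most $e^{1/2}$. The coordinates remain independent, and the characteristic function of $a\cdot x$ now has modulus

$$\prod_i\left(1-\frac{\sin^2(ta_i)}{\cosh^2u_i}\right)^{1/2}\le e^{-F_a(t)/5}.$$

Esseen's inequality gives $E[e^{u\cdot x};|a\cdot x|\le s]\le CsI(a)$. Applying this to $u$ and $-u$ proves (3.2).

Inequality (3.3) is the Kolmogorov–Rogozin estimate. Omit the zero entries and put $\kappa_i=\min(a_i^2,1)$. By convexity,

$$e^{-F_a(t)/10}\le\sum_i\frac{\kappa_i}{\kappa}\exp\left(-\frac{\kappa\sin^2(ta_i)}{10\kappa_i}\right).$$

Each exponential has integral at most $C/\sqrt\kappa$. This follows from $\sin^2(ta_i)\ge t^2a_i^2/2$ when $|a_i|\le1$, and from periodicity when $|a_i|>1$.

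Finally, dividing the disagreements according to $j\le|u\cdot x|<j+1$ and using (3.2) gives $D(a,a+u)\le CI(a)\sum_{j\ge0}(j+1)^2e^{-j}$. ∎

*Corollary 1:* For all $N\ge n$, we have $\Delta(n,N)\le C(1+M)/K^2$.

*Proof:* We may assume that $K$ is large, $a\neq0$, and $Z\le K^3$. Put

$$\eta=2\sqrt n\,\|a\|_1/N,\qquad \tilde a=a/\eta,\qquad\text{so that}\quad\|\tilde a\|_1=Mn/2. \tag{3.5}$$

Round $\sqrt n\,\tilde a$ to the nearest integer vector $m$. Then $\|m\|_1\le(N+n)/2$ and $\|m/\sqrt n-\tilde a\|\le1/2\le\|\tilde a\|/K$, so Lemma 1b) applies.

Since $\tilde a_i=\min(\tilde a_i,1)\max(\tilde a_i,1)$, we have $\|\tilde a\|_1\le\sqrt{\kappa(\tilde a)}\,(\|\tilde a\|+\sqrt n)$. By (3.3) and (3.4),

$$D(a,m)=\eta D(\tilde a,m)\le C\,\frac{\sigma+\eta\sqrt n}{Mn}\le\frac{C}{K^2}\left(M\sigma+\frac{\|a\|_1}{\sqrt n}\right). \tag{3.6}$$

The result follows because $\|a\|_1/\sqrt n\le\sigma\le Z$. ∎

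## IV. Budgets of Up to $n^{3/2}$ Votes

Corollary 1 gives the upper bound in part 1) of Theorem 1. For the lower bound and the constant $c_*$, we need a local limit theorem, which is proved by the usual Fourier method.

*Lemma 3:* Consider a sequence of triples $(a,u,\theta)$ with $\theta\to0^+$, $\|a\|$ bounded, $\|u\|\le1$, and $\|u\|\to\omega$. Suppose the following hold.

i) The coordinates are divided into two sets, giving $a=a'+a''$ and $u=u'+u''$, such that $\max|a'_i|\to0$, $\|a'\|\to s>0$, and $\|u''\|\to0$.

ii) There is $c'>0$ such that, for each fixed $A$, eventually $F_a(t)\ge c'\min(t^2,|t|)$ for all $|t|\le A/\theta$.

Then
$$\limsup\frac{D(a,a+\theta u)}{\theta^2}\le\frac{\omega^2}{2s\sqrt{2\pi}}.$$
If the second set is empty and $a\cdot u=0$, the ratio converges to this value.

*Proof:* Write $u'=\rho a'/\|a'\|+v$ with $v\cdot a'=0$. It suffices to treat subsequences along which $\rho$ converges, and $a''\cdot x$ and $v\cdot x$ converge in law to variables $H$ and $V$. These sums are uniformly subgaussian, so $EV=0$ and $EV^2=\omega^2-\rho^2$. Also $a'\cdot x$ tends in law to $sG$, where $G$ has the standard normal density $\varphi$.

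The three limits are independent. The sum $a''\cdot x$ uses different coordinates from the other two. For fixed $\varepsilon$, at most $\varepsilon^{-2}$ coordinates have $|v_i|>\varepsilon$, and they carry a vanishing part of $a'$. On the remaining coordinates, the expansion $\ln\cos y=-y^2/2+O(y^4)$ and the relation $a'\cdot v=0$ factorize the joint characteristic function, up to an error $O(\varepsilon^2)+o(1)$. Thus $(a\cdot x,u\cdot x)$ tends in law to $(sG+H,\rho G+V)$.

Let $\mu$ be $\theta^{-1}$ times the law of $(a\cdot x/\theta,\ u\cdot x)$. The positive function $\psi(y)=(\sin^2y+\sin^2\pi y)/y^2$ has the form $\int\hat\psi(t)e^{ity}dt$, where $\hat\psi$ is continuous and compactly supported. Hence

$$\int\psi(y)e^{i\xi y+i\zeta z}\,d\mu(y,z)=\int\hat\psi(\theta t-\xi)\,Ee^{it\,a\cdot x+i\zeta\,u\cdot x}\,dt .$$

Since $\sin^2(y+z)\ge\frac12\sin^2y-z^2$, the last expectation has modulus at most $e^{\zeta^2/2-F_a(t)/4}$. By ii) and dominated convergence, the right side tends to

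$$2\pi\hat\psi(-\xi)\,E\big[s^{-1}\varphi(H/s)\,e^{i\zeta(V-\rho H/s)}\big].$$

Lévy's continuity theorem, applied to the finite measures $\psi\mu$, shows that $\mu$ converges vaguely to $dy\otimes\nu$. Here $\nu$ is the law of $V-\rho H/s$ weighted by $s^{-1}\varphi(H/s)$.

The ratio in the lemma is $\int|y|\,1\{y(y+z)\le0\}\,d\mu$, and the integrand is continuous almost everywhere for the limit measure. By ii), $I(a/\theta)=O(\theta)$, so (3.2) makes the contribution of large $|z|$ uniformly small. The ratio therefore tends to

$$\int\frac{z^2}{2}\,d\nu=\frac1{2s}E\left[\varphi(H/s)\left(\omega^2-\rho^2+\rho^2H^2/s^2\right)\right].$$

The bound follows from $y^2e^{-y^2/2}\le1$, and equality holds when $H=0$ and $\rho=0$. ∎

Below, $\langle y\rangle$ is the distance from $y$ to the nearest integer. The mean of $\langle y\rangle^2$ over a period is $1/12$.

### A. The Upper Bound

Let $K\to\infty$ and $M\to0$, and take any sequence of vectors $a$ with $Z\le K^3$. We pass to subsequences whenever convenient. If $\|a\|_1/(\sqrt nZ)\to0$, then (3.6) gives a loss of $o(K^{-2})$. Otherwise we may assume that this ratio is bounded below. Then $\|a\|_1/\sqrt n$ is bounded below, and $\sigma$ is bounded above by (3.1).

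Let $a'$ consist of the entries that are at most $1/\sqrt{Mn}$, and assume $\|a'\|\to s$. There are at most $\sigma^2Mn=o(n)$ other entries, and their sum is at most $\sigma^2\sqrt{Mn}=o(\|a\|_1)$.

Put $\lambda_0=(N-n)/\|a\|_1$, and let $\alpha$ be the limiting fraction of indices with $\lambda_0a_i\ge\sqrt K$. The remaining indices carry only $o(\|a\|_1)$ of the sum. By the Cauchy–Schwarz inequality,

$$\|a\|_1/\sqrt n\le s\sqrt\alpha+o(1). \tag{4.1}$$

In particular $s>0$. Averaging over $\lambda\in[(1-K^{-1/4})\lambda_0,\lambda_0]$ yields a value of $\lambda$ for which

$$\frac1n\sum_i\langle\lambda a_i\rangle^2\le\frac\alpha{12}+\frac{1-\alpha}4+o(1).$$

Round $\lambda a$ to the nearest integer vector $m$. Then $m/\lambda=a+\theta u$, where $\theta=\sqrt n/\lambda$ and $u=(m-\lambda a)/\sqrt n$.

The vector $m$ satisfies Lemma 1b). Condition i) of Lemma 3 holds because $|u_i|\le1/(2\sqrt n)$. Condition ii) holds because $\theta$ has order $1/K$, so that $\max a'_i=o(\theta)$. Moreover, $K\theta\le s\sqrt\alpha+o(1)$ by (4.1), and $Z\ge e^{s^2/2}-o(1)$. Hence $K^2$ times the loss is at most

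$$\frac{se^{-s^2/2}}{2\sqrt{2\pi}}\cdot\frac{\alpha(3-2\alpha)}{12}+o(1).$$

The main term is largest at $s=1$ and $\alpha=3/4$, where it equals $c_*$.

### B. The Lower Bound

Now let $K\to\infty$ with $M\le16$. Fix $0<\varepsilon<1$ and let $n'=\lfloor3n/4\rfloor$. Define

$$b_i=1+\varepsilon i/n'\quad(i\le n'),\qquad b_i=h/2\quad(i>n'),\qquad h=\frac1N\sum_{i\le n'}b_i,$$

and take $a=b/\|b\|$. Thus a quarter of the experts would ideally receive half a vote each.

Write an optimal allocation as $m=\lambda b+f$, with $f\cdot b=0$ and $\lambda>0$, and put $\theta=\|f\|/(\lambda\|b\|)$. We claim that eventually

$$\theta^2\ge\theta_0^2:=\frac{3}{32(1+2\varepsilon)^2K^2}. \tag{4.2}$$

To prove this, we may assume $\theta\le1/K$. Then $\|f\|_1=o(\lambda\|b\|_1)$, so the budget forces $\lambda h\le1+o(1)$. In particular, $\lambda=O(\sqrt n)$.

We have $\|f\|^2\ge\sum\langle\lambda b_i\rangle^2$. If $\lambda$ were bounded along a subsequence, the first $n'$ terms would sum to at least a fixed positive multiple of $\lambda^2n$, contradicting $\theta\to0$. So $\lambda\to\infty$.

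The numbers $\lambda b_i$ with $i\le n'$ are equally spaced, with vanishing spacing, over an interval whose length tends to infinity. They therefore contribute $(1+o(1))n/16$. The other indices contribute at least $(1-o(1))n\lambda^2h^2/16$. Hence

$$\|f\|^2/\lambda^2\ge(1-o(1))\,nh^2/8 .$$

Since $h\ge n'/N$ and $\|b\|^2\le(1+o(1))(1+\varepsilon)^2n'$, this proves (4.2).

Put $u=f/\|f\|$. The set of disagreements between $a$ and $a+\theta u$ grows with $\theta$, so $D(a,m)\ge D(a,a+\theta_0u)$. We apply Lemma 3 with the second set empty and $s=\omega=1$.

To check ii), note that $|t|\le A/\theta_0$ keeps $|t|/\|b\|$ bounded. If $|t|\le\|b\|/2$, then $F_a(t)\ge t^2/2$. On the rest of the range, comparison with an integral shows that $F_a(t)$ has order $n$, so it exceeds $|t|$.

Lemma 1a) and (3.1) now give $\liminf K^2\Delta\ge c_*/(1+2\varepsilon)^2$. Letting $\varepsilon\to0$ completes part 2) of Theorem 1.

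It also follows that $K^2\Delta\ge c_*/2$ whenever $K_0\le K\le16\sqrt n$, for some absolute integer $K_0$. For $1\le K<K_0$ and large $n$, use $\Delta(n,N)\ge\Delta(n,K_0n)$. This completes part 1).

## V. Budgets of More Than $n^{3/2}$ Votes

For large $M$, Corollary 1 gives a loss of $O(1/(nM))$. This estimate can be attained only when near ties are almost as frequent as (3.3) allows. We show that such weights can be shrunk substantially while most close margins keep their exact values. The same number of votes then gives a finer resolution.

### A. Contraction of the Weights

Let $[y]_B=\max(-B,\min(y,B))$.

*Theorem 2:* There is an absolute constant $C_0$ with the following property. Let $\tau\ge L\ge2$, $k\geq 1$, and $W=\tau^{C_0L}$. Suppose that $a\in\mathbb R^n$ has at least $k$ entries of absolute value at least $G\ge1$, and that

$$I(a)\ge e^{-L}/\sqrt k .$$

Then there are at most $C_0L$ *test vectors* of norm at most $1$ for which the following holds. For every $\theta$ with $W/G\le\theta\le1$, there is a vector $b$ such that

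1) $\|b-\theta a\|\le W$, and

2) $[b\cdot x]_1=[a\cdot x]_1$ for every $x\in\{-1,1\}^n$ with $|u\cdot x|\le\tau$ for all test vectors $u$.

The proof uses the level sets of Halász [11], and the Riesz product argument for Chang's lemma [5] in a localized form (compare [18]). Additive structure has been derived from large concentration before, for example in [10] and [16]. Replacing a vector by a smaller one that satisfies the same inequalities goes back to [15]. The further point here is Step 3, where repeated doubling of the entries gives bounds that do not depend on $n$.

*Proof:* We ignore the zero entries of $a$, and set $b_i=0$ for them.

*Step 1: A level set.* By (3.3), the region $F_a>R$ contributes at most $Ce^{-R/10}/\sqrt k$ to $I(a)$. Hence, for some $R$ with $1\le R=O(L)$, the set $T_0=\{t\in[-1,1]:F_a(t)\le R\}$ has measure at least $e^{-L}/(2\sqrt k)$.

One of the $k$ large entries, with absolute value $g\ge G$, is such that $\sin^2(tg)$ has mean at most $R/k$ on $T_0$. By Markov's inequality, the set

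$$T=\{t\in T_0:\sin^2(tg)\le2R/k\}$$

has measure $|T|\ge e^{-L}/(4\sqrt k)$. Let $\mu(\xi)$ be the mean of $\sin^2(t\xi)$ on $T$. Then

$$\sum_i\mu(a_i)\le R,\qquad\mu(2\xi)\le4\mu(\xi). \tag{5.1}$$

*Step 2: A short list of generators.* Call a list $\lambda_1,\dots,\lambda_r$ *separated* if $\mu(\lambda_l)\le1/4$ for each $l$, and

$$\Big|jg+\sum_l\epsilon_l\lambda_l\Big|\ge1\quad\text{for all } j\in\mathbb Z\text{ and all nonzero }\epsilon\in\{-1,0,1\}^r .$$

Let $q=\max(1,\lfloor\sqrt{k/(2R)}\rfloor)$, and consider the Fejér kernel

$$\Phi(y)=\frac{\sin^2qy}{q\sin^2y}=\sum_{|j|<q}\Big(1-\frac{|j|}q\Big)e^{2ijy}.$$

On $T$ we have $|\sin tg|\le1/q$, and so $\Phi(tg)\ge4q/\pi^2$.

Recall that $\int_{\mathbb R}(\sin t/t)^2e^{2it\xi}dt=\pi\max(1-|\xi|,0)$. For a separated list, expanding the product below leaves only the constant term, so

$$\int_{\mathbb R}\frac{\sin^2t}{t^2}\,\Phi(tg)\prod_{l=1}^r\Big(1+\frac14\cos2t\lambda_l\Big)dt=\pi .$$

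The integrand is nonnegative. On $T$, each $\cos2t\lambda_l$ has mean at least $1/2$, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/4$. By Jensen's inequality, the product has mean at least $e^{r/16}$ on $T$. Hence $q|T|e^{r/16}/4\le\pi$. Since $q|T|\ge e^{-L}/(8\sqrt{2R})$, we obtain $r=O(L)$.

Take a maximal separated list. By maximality, every $\xi$ with $\mu(\xi)\le1/4$ differs by less than $1$ from a number $jg+\sum\epsilon_l\lambda_l$, with $j\in\mathbb Z$ and $\epsilon_l\in\{-1,0,1\}$.

Append to the list the entries with $\mu(a_i)>1/4$, of which there are at most $4R$. Then reduce all members modulo $g$. We obtain a vector

$$\Lambda=(g,\lambda_1,\dots,\lambda_r),\qquad0\le\lambda_l<g,\qquad r=O(L).$$

Every $a_i$, and every $\xi$ with $\mu(\xi)\le1/4$, differs by less than $1$ from $z\cdot\Lambda$ for some $z\in\mathbb Z\times\{-1,0,1\}^r$.

*Step 3: Doubling the entries.* Let $d_i$ be the largest integer $d\ge0$ with $4^d\mu(a_i)\le1/4$, and let $d_i=0$ if there is none. This number is finite because $\mu(a_i)>0$. By (5.1),

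$$\sum_i4^{-d_i}\le16R, \tag{5.2}$$

and for $0\le d\le d_i$ we can choose $z_{i,d}\in\mathbb Z\times\{-1,0,1\}^r$ with $|2^da_i-z_{i,d}\cdot\Lambda|<1$. Put

$$\bar z_i=2^{-d_i}z_{i,d_i},\qquad e_i=a_i-\bar z_i\cdot\Lambda .$$

Both $e_i$ and the last $r$ coordinates of $\bar z_i$ are at most $2^{-d_i}$ in absolute value. As $i$ varies, they form $r+1$ vectors, each of norm at most $4\sqrt R$ by (5.2). These vectors, divided by $4\sqrt R$, are the test vectors.

Call the integer vectors $\rho=2z_{i,d}-z_{i,d+1}$, for $0\le d<d_i$, *relations*. A relation satisfies $|\rho\cdot\Lambda|<3$, and its last $r$ coordinates lie in $[-3,3]$. By telescoping, $z_{i,0}-\bar z_i$ belongs to the real span of the relations. Choose a basis of this span consisting of at most $r+1$ relations.

For a pattern $x$, expand $\sum_ix_i(z_{i,0}-\bar z_i)$ in this basis. Take the integer parts of the coefficients, and subtract the corresponding combination of relations from $\sum_ix_iz_{i,0}$. The result is an *integer* vector

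$$z(x)=\sum_ix_i\bar z_i+\sum_{\rho\text{ in the basis}}t_\rho\,\rho,\qquad0\le t_\rho<1. \tag{5.3}$$

Let $B=\lceil4\sqrt R\,\tau\rceil+3(r+1)+1$. If $x$ passes all the tests, then the last $r$ coordinates of $z(x)$ lie in $[-B,B]$, and

$$|a\cdot x-z(x)\cdot\Lambda|\le B-1. \tag{5.4}$$

*Step 4: Shrinking the generators.* Let $\mathcal P$ be the set of vectors $Y=(y_0,\dots,y_r)$ such that $y_0\ge1$, $0\le y_l\le y_0$, and

$$[z\cdot Y]_B=[z\cdot\Lambda]_B\quad\text{for all }z\in\mathbb Z\times\{-B,\dots,B\}^r. \tag{5.5}$$

This set contains $\Lambda$. Each condition in (5.5) is a linear equation or inequality, and those with $|z_0|\ge(r+1)B$ hold automatically. Thus $\mathcal P$ is a nonempty polyhedron in the nonnegative orthant, and it has a vertex $Y^*$.

The vertex solves a nonsingular integer system whose entries and right sides are at most $(r+1)B$ in absolute value. By Cramer's rule,

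$$y_0^*\le W_0:=\big((r+1)^2B\big)^{r+1}=\tau^{O(L)}.$$

Choose $C_0$ so large that $r+1\le C_0L$ and $4\sqrt R\,(r+1)W_0\le W$.

Then $\theta^*=y_0^*/g\le\theta\le1$, so $\theta=(1-s)\theta^*+s$ for some $s\in[0,1]$. The point $Y=(1-s)Y^*+s\Lambda$ lies in $\mathcal P$, and

$$Y-\theta\Lambda=(1-s)(Y^*-\theta^*\Lambda).$$

The first coordinate of this difference is zero, and the others lie in $[-W_0,W_0]$.

*Step 5: The new weights.* Define $b_i=e_i+\bar z_i\cdot Y$. Then

$$b_i-\theta a_i=(1-\theta)e_i+\bar z_i\cdot(Y-\theta\Lambda),$$

which is at most $2^{-d_i}(1+rW_0)$ in absolute value. With (5.2), this gives 1).

By (5.5), $\rho\cdot Y=\rho\cdot\Lambda$ for every relation. Hence (5.3) gives

$$b\cdot x-a\cdot x=z(x)\cdot(Y-\Lambda).$$

Suppose $x$ passes the tests. If $|z(x)\cdot\Lambda|<B$, then (5.5) gives $b\cdot x=a\cdot x$. If $z(x)\cdot\Lambda\ge B$, then also $z(x)\cdot Y\ge B$, and (5.4) shows that both $a\cdot x$ and $b\cdot x$ are at least $1$. The remaining case is symmetric. This proves 2). ∎

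### B. The Upper Bound

By Corollary 1 and Lemma 1c), we may assume that $M$ exceeds a large constant and that $Z\le K^3$. Use the scaling (3.5), and put

$$L=\frac{c_1\ln M}{\ln\ln M},\qquad\tau=10\ln M,\qquad G=M/4,\qquad\theta=M^{-1/2},$$

where $c_1$ is so small that $W\le M^{1/10}$.

Let $k$ be the number of entries of $\tilde a$ that are at least $G$. These entries carry at least half of $\|\tilde a\|_1$, so $\sqrt k\,\|\tilde a\|\ge Mn/4$. Equivalently, $\eta/\sqrt k\le4\sigma/(nM)$. It is therefore enough to find a vector $m$ that satisfies the conditions of Lemma 1b) and

$$D(\tilde a,m)\le Ce^{-L}/\sqrt k. \tag{5.6}$$

Indeed, the loss is then $O(e^{-L}/(nM))$, because $\sigma\le Z$ and $K^{-3}\le1/(nM^2)$. This is the upper bound in part 3).

If $I(\tilde a)<e^{-L}/\sqrt k$, the rounding in Corollary 1 satisfies (5.6) by (3.4). Otherwise, apply Theorem 2 to $\tilde a$. The resulting vector has

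$$\|b\|_1\le\theta Mn/2+\sqrt n\,W\le\theta Mn.$$

Round $\sqrt n\,b/(2\theta)$ to the nearest integer vector $m$. Then $\|m\|_1\le(N+n)/2$, and

$$w:=2\theta m/\sqrt n=b+f,\qquad\|f\|\le\theta.$$

Furthermore, $\|w/\theta-\tilde a\|\le2M^{3/5}\le4K^{-2/5}\|\tilde a\|$, so Lemma 1b) applies.

Add $f/\theta$ to the test vectors. If $x$ passes all the tests, then $|f\cdot x|\le\theta\tau<1$. By Theorem 2, a disagreement at $x$ requires $|\tilde a\cdot x|\le\theta\tau$. By (3.2), these patterns contribute at most $C\theta\tau I(\tilde a)$ to $D(\tilde a,m)$.

For the other patterns, write $w/\theta=\tilde a+Mu_0$ with $\|u_0\|\le1$. Every disagreement has $|\tilde a\cdot x|\le M|u_0\cdot x|$. Those that fail a given test $u$ therefore contribute at most

$$\sum_{j\ge0}M(j+1)\Pr\big(|\tilde a\cdot x|\le M(j+1),\ |u_0\cdot x|\ge j,\ |u\cdot x|>\tau\big).$$

Apply (3.2) once with $u_0$ and once with $u$, and take the geometric mean of the two bounds. The sum is at most

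$$CM^2I(\tilde a)\sum_{j\ge0}(j+1)^2e^{-(j+\tau)/2}\le CM^{-3}I(\tilde a).$$

There are $O(L)$ tests, $I(\tilde a)\le C/\sqrt k$ by (3.3), and $\theta\tau+LM^{-3}\le e^{-L}$ for large $M$. This proves (5.6).

### C. The Lower Bound

We use two known facts about threshold functions of $h$ variables. Each such function has integer weights of size at most $h^{h/2}2^{O(h)}$ [15]. For every $h$, some such function requires an integer weight of size at least $h^{h/2}2^{-O(h)}$. The latter was proved by Håstad [12] for powers of two, and by Alon and Vu [1] in general.

Consequently, there is a constant $C_1$ such that, for every $h\ge2$, some $w\in[0,\infty)^h$ has the following properties.

i) $\min_{y\in\{-1,1\}^h}|w\cdot y|=1$, and $\|w\|_1\le h^{h/2}C_1^h$.

ii) If a real vector $v$ has $v\cdot y\ge1$ whenever $w\cdot y\ge1$, then $\|v\|_1\ge h^{h/2}C_1^{-h}$.

To obtain $w$, take a hard function of $h-1$ variables with an integer representation of the first kind. Treat its threshold as the weight of a new variable, change the signs of variables to make the weights nonnegative, and divide by the least margin. Property ii) holds because rounding $hv$ gives an integer representation of the same function.

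Let $h\ge2$ be the least integer with $h^{h/2}C_1^{-h}\ge C_2M$, where $C_2$ is a large constant. Then

$$h=O(\ln M/\ln\ln M),\qquad\|w\|_1\le2^{O(h)}M. \tag{5.7}$$

Since $N\le n^{n/4}$, we have $h\le3n/5$ for large $n$. Put $k=2\lfloor n/10\rfloor$, $l=n-k-h\ge n/5$, and $\gamma=1/(\sqrt k\,\|w\|_1)$. The experts are defined in Table I. They satisfy $\sigma^2\le3$, so $Z\le e^{3/2}$.

**TABLE I. Experts Used in the Lower Bound**

| Group | Size | Values of $a_i$ | Part of $a\cdot x$ | Part of $m\cdot x$ |
|---|---|---|---|---|
| 1 | $k$ | $1/\sqrt k$ | $J/\sqrt k$ | $U$ |
| 2 | $h$ | $\gamma w_1,\dots,\gamma w_h$ | $\gamma\,w\cdot y$ | $v\cdot y$ |
| 3 | $l$ | $\gamma/\sqrt l$ | $\gamma T$ | $V$ |

Here $m$ is any allocation of at most $N$ votes. The sums of the signs in groups 1 and 3 are $J$ and $\sqrt l\,T$, while $y$ and $v$ are the parts of $x$ and $m$ in group 2.

We will find $j\in\{0,2\}$ and $y$ such that, given $J=j$ and this $y$, a disagreement with $|a\cdot x|\ge\gamma/2$ has probability at least $c$.

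*Case 1: At least half of group 3 is eliminated.* Take $j=0$ and $w\cdot y=1$. Write $T=T_1+T_2$, where $T_2$ comes from the eliminated experts. By Chebyshev's inequality, $\Pr(|T_1|\le1)\ge1/2$. By the central limit theorem, each of the events $T_2\ge3$ and $T_2\le-3$ has probability at least $c$. Since $m\cdot x$ does not depend on $T_2$, one of them gives the required disagreement.

In the remaining cases, at least $l/2$ experts of group 3 have a vote. By (3.2) and (3.3), there is $c_2>0$ such that $\Pr(|V|\le c_2\sqrt n)\le0.1$ for large $n$. Also $\Pr(T<-1/2)\le0.35$. Since $V$ is symmetric, the event

$$\mathcal A=\{V<-c_2\sqrt n,\ T\ge-1/2\}$$

has probability at least $0.1$.

*Case 2: Some $y$ has $w\cdot y\ge1$ and $v\cdot y\le c_2\sqrt n$.* Take this $y$ and $j=0$. Given $J=0$, the variable $U$ is symmetric and independent of $\mathcal A$. On $\mathcal A\cap\{U\le0\}$ we have $a\cdot x\ge\gamma/2$ and $m\cdot x<0$.

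*Case 3: There is no such $y$.* Property ii) gives $\|v\|_1\ge c_2C_2M\sqrt n$, which is at least $8N/k$ when $C_2$ is large. Take $j=2$ and $y=(-1,\dots,-1)$.

A uniform pattern with $J=2$ is obtained from a uniform pattern with $J=0$ by changing a randomly chosen negative sign. The chosen index $i$ is uniform in group 1, and $U$ increases by $2m_i$. Before the change, $U\le0$ with probability at least $1/2$. By Markov's inequality, $2m_i>\|v\|_1$ with probability at most $1/4$. Hence

$$\Pr(U\le\|v\|_1\mid J=2)\ge1/4 .$$

On the intersection of this event with $\mathcal A$, we have $m\cdot x<0$ and $a\cdot x=1/\sqrt k+\gamma T\ge\gamma/2$.

In each case, the conditioning event has probability at least $c2^{-h}/\sqrt k$. By (5.7),

$$D(a,m)\ge\frac{c\,\gamma\,2^{-h}}{\sqrt k}=\frac{c\,2^{-h}}{k\|w\|_1}\ge\frac cn\,M^{-1-C/\ln\ln M}.$$

Lemma 1a) completes the proof of Theorem 1. ∎

## VI. Variations on the Objective

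### A. Errors That Cost More Than Rejections

Suppose there are two equiprobable classes, the experts never reject, and A1 and A2 hold with the same $p_i$ for both classes. Let a rejection by the combination cost $1$ and an error cost $\beta\ge2$. The postal index quoted in [14] has $\beta=10$. We now accept the leading class only if its lead exceeds a margin $m_0$.

*Corollary 2:* In this setting, some allocation of at most $N$ votes, with an integer margin, has expected cost within $\beta\Delta(n+1,N)$ of Chow's optimal rule [6].

*Proof:* Introduce a fictitious independent expert with $p_0=1-1/\beta$. For nonnegative weights $(w_0,w)$ without ties, the enlarged committee satisfies

$$\beta(1-P_C)=\beta P(w\cdot X<-w_0)+P(|w\cdot X|<w_0).$$

The right side is the cost of the original committee with weights $w$ and margin $w_0$. Chow's rule has weights $a$ and margin $\frac12\ln(\beta-1)=a_0$, so its cost is $\beta(1-P^*)$ for the enlarged committee.

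Finally, an optimal allocation can be taken to have an odd total, since removing one vote from an even total only resolves ties. ∎

### B. Reproducing the Decisions of a Weighted Vote

We may also ask for integer weights that reproduce most decisions of a given rule, counting all vote patterns equally.

*Theorem 3:* Let $0<\varepsilon\le1/16$. For every threshold function $\operatorname{sign}(w\cdot x-w_0)$ on $\{-1,1\}^n$, there are integers $m_0,\dots,m_n$ with

$$\Big(\sum_im_i^2\Big)^{1/2}\le\sqrt n\,(1/\varepsilon)^{C\ln\ln(1/\varepsilon)}$$

such that $\operatorname{sign}(m\cdot x-m_0)$ differs from it on at most a fraction $\varepsilon$ of the inputs.

*Proof:* Treat the threshold as the weight of a new variable. By the symmetry $x\mapsto-x$, it suffices to approximate $\operatorname{sign}(a\cdot x)$ in $n+1$ variables, and we may assume that $a\cdot x$ never vanishes. Scale $a$ so that

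$$\Pr(|a\cdot x|<1)\le\varepsilon/3\le\Pr(|a\cdot x|\le1).$$

By (3.2), $I(a)\ge e^{-L}$ for $L=\ln(C/\varepsilon)\ge2$. Let $G=\max(1,\max|a_i|)$. Applying (3.2) and (3.3) to $a/G$ gives $\|a\|\le CG/\varepsilon$.

Let $\tau$ be a large constant multiple of $L$, and let $W$ be as in Theorem 2. If $G\le W$, put $b=a$. Otherwise obtain $b$ from Theorem 2 with $k=1$ and $\theta=W/G$. In both cases $\|b\|\le CW/\varepsilon$.

Round $2\tau\sqrt{n+1}\,b$ to the nearest integer vector $m$. Add the rounding error, divided by $\sqrt{n+1}$, to the test vectors. If $x$ passes all the tests and $|a\cdot x|\ge1$, then $m\cdot x$ has the sign of $a\cdot x$. By Hoeffding's inequality, the other patterns have probability at most

$$\varepsilon/3+2(C_0L+1)e^{-\tau^2/2}\le\varepsilon .$$

The norm bound follows from $W=\exp(O(L\ln L))$. ∎

The exponent in Theorem 3 has the optimal order. When $\varepsilon<2^{-n}$, the approximation must be exact, so the functions of [1] and [12] with $n\approx\log_2(1/\varepsilon)$ require weights of size $(1/\varepsilon)^{c\ln\ln(1/\varepsilon)}$. For fixed small $\varepsilon$, the factor $\sqrt n$ is already needed for the majority function [19].

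## VII. Concluding Remarks

For independent experts with known recognition rates of at least $1/2$, doubling and eliminating votes recover nearly all the benefit of optimal weighting. The results can be summarized as follows.

1) An average of $K$ votes per expert guarantees a loss of about $1.13/K^2$ percentage points when $1\ll K\ll\sqrt n$. Rounding suitably scaled log odds achieves this, and no method of allocation has a better worst case.

2) For large $n$ and $1/n\le\varepsilon\le c$, the number of votes needed to guarantee a loss of at most $\varepsilon$ has order $n/\sqrt\varepsilon$.

3) Once the loss is of order $1/n$, further progress is more expensive. Below this point the worst-case loss is roughly inversely proportional to the number of votes, instead of to its square.

Several matters remain open. The two constants in the exponent of part 3) of Theorem 1 have not been matched. Theorem 2 establishes that the contracted weights exist, but we have not given an efficient procedure for finding them. Finally, the loss bounds rely on independence, and it would be useful to know which forms of dependence preserve the two laws.

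## References

[1] N. Alon and V. H. Vu, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *J. Combin. Theory Ser. A*, vol. 79, pp. 133–160, 1997.

[2] E. Bax, "Selecting a number of voters for a voting ensemble," arXiv:2104.11833, 2021.

[3] D. Berend and A. Kontorovich, "Consistency of weighted majority votes," in *Advances in Neural Information Processing Systems*, 2014, pp. 3446–3454.

[4] C. C. Cao, J. She, Y. Tong, and L. Chen, "Whom to ask? Jury selection for decision making tasks on micro-blog services," arXiv:1208.0273, 2012.

[5] M.-C. Chang, "A polynomial bound in Freiman's theorem," *Duke Math. J.*, vol. 113, pp. 399–419, 2002.

[6] C. K. Chow, "On optimum recognition error and reject tradeoff," *IEEE Trans. Inform. Theory*, vol. 16, pp. 41–46, 1970.

[7] A. De, I. Diakonikolas, V. Feldman, and R. A. Servedio, "Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces," *J. ACM*, vol. 61, no. 2, 2014.

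[8] I. Diakonikolas and R. A. Servedio, "Improved approximation of linear threshold functions," *Comput. Complexity*, vol. 22, 2013.

[9] C.-G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrsch. Verw. Gebiete*, vol. 5, pp. 210–216, 1966.

[10] F. Götze, Yu. S. Eliseeva, and A. Yu. Zaitsev, "Arak inequalities for concentration functions and the Littlewood–Offord problem," *Theory Probab. Appl.*, vol. 62, 2018.

[11] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, pp. 197–211, 1977.

[12] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, vol. 7, pp. 484–492, 1994.

[13] A. Kontorovich and A. Avital, "Sharp bounds on aggregate expert error," arXiv:2407.16642, 2024.

[14] L. Lam and C. Y. Suen, "Application of majority voting to pattern recognition: An analysis of its behavior and performance," *IEEE Trans. Syst., Man, Cybern. A*, vol. 27, pp. 553–568, 1997.

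[15] S. Muroga, I. Toda, and S. Takasu, "Theory of majority decision elements," *J. Franklin Inst.*, vol. 271, pp. 376–418, 1961.

[16] H. Nguyen and V. Vu, "Optimal inverse Littlewood–Offord theorems," *Adv. Math.*, vol. 226, pp. 5298–5319, 2011.

[17] S. Nitzan and J. Paroush, "Optimal decision rules in uncertain dichotomous choice situations," *Int. Econ. Rev.*, vol. 23, pp. 289–297, 1982.

[18] T. Sanders, "On the Bogolyubov–Ruzsa lemma," *Anal. PDE*, vol. 5, pp. 627–655, 2012.

[19] R. A. Servedio, "Every linear threshold function has a low-weight approximator," *Comput. Complexity*, vol. 16, pp. 180–209, 2007.
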